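# AN INSTANCE-WISE LOWER BOUND FOR THE AUGMENTED LAGRANGIAN BASED PARALLEL SPLITTING METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel splitting method of Han, Yuan and Zhang solves a separable convex program with $m$ blocks by a Jacobian sweep and a correction with a dynamic step size. We prove a lower bound on its iteration count that holds for each individual problem with a KKT point and full column-rank coefficient matrices. Suppose that the method reduces its error by a factor of $1000$ within $N$ iterations from every initial point in a suitable range of errors. Then the classical two-block alternating direction method, applied to the variable-splitting reformulation with $m$ times the same penalty matrix, reduces its own error by that factor within $C(N+m)$ iterations. The constant $C$ depends only on an upper bound $\gamma<2$ for the relaxation factors, and in particular not on $m$. Examples show that the bound is attained up to a constant. They also show that it fails by a factor of order $m$ for monotone operators, and for a less conservative step size.

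## 1. Introduction

The subject of this paper is the separable convex program

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\}.\tag{1.1}$$

Here $m\ge2$, each $\theta_i:\mathcal R^{n_i}\to\mathcal R$ is convex, each $\mathcal X_i$ is nonempty, closed and convex, and each $A_i\in\mathcal R^{l\times n_i}$ has full column rank. We put $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_m$ and assume that (1.1) has a KKT point, that is, a saddle point of its Lagrangian.

One way to solve (1.1) in parallel is to split the augmented Lagrangian in Jacobian fashion and then correct the output. Given a symmetric positive definite matrix $H$, Han, Yuan and Zhang [5] compute

$$\begin{aligned}\tilde x_i^k&=\arg\min_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)-(\lambda^k)^TA_ix_i+\tfrac12\Big\|A_ix_i+\sum_{h\ne i}A_hx_h^k-b\Big\|_H^2\Big\},\\ \tilde\lambda^k&=\lambda^k-H\Big(\sum_iA_i\tilde x_i^k-b\Big).\end{aligned}\tag{1.2}$$

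They move $u^k=(x^k,\lambda^k)$ to $u^k-\gamma\alpha_k(u^k-\tilde u^k)$, where $\gamma\in(0,2)$ and

$$\alpha_k=\frac{\sum_i\|A_i(x_i^k-\tilde x_i^k)\|_H^2+\|\sum_iA_ix_i^k-b\|_H^2}{(m+1)\sum_i\|A_i(x_i^k-\tilde x_i^k)\|_H^2+\|\sum_iA_i\tilde x_i^k-b\|_H^2}.\tag{1.3}$$

We keep their abbreviation ALBPS for this method.

An older way is to replace the constraint by $A_ix_i-b/m=y_i$ and $\sum_iy_i=0$, and to apply the two-block alternating direction method (ADM) of [4]; see [12, 13]. With the penalty matrix $mH$ this gives

$$\begin{aligned}x_i^{j+1}&=\arg\min_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)-(\mu^j)^TA_ix_i+\tfrac m2\|A_ix_i-b/m-y_i^j\|_H^2\Big\},\\ y_i^{j+1}&=A_ix_i^{j+1}-\frac1m\sum_hA_hx_h^{j+1},\qquad \mu^{j+1}=\mu^j-H\Big(\sum_iA_ix_i^{j+1}-b\Big).\end{aligned}\tag{1.4}$$

The subproblems of (1.2) and (1.4) are of the same type, and both families can be solved simultaneously. In fact, (1.4) is (1.2) with a proximal term and without the correction [8].

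It is thus natural to ask how much ALBPS can gain over ADM. On an image restoration problem, [5, Section 5.3] reports that ALBPS is faster than several two-block ADM schemes. Convergence rates for the corrected Jacobian scheme were established in [6], and related parallel schemes are analyzed and tested in [3, 7]. These rates are upper bounds over a class of problems. Lower bounds for splitting methods, such as those in [2, 10], come from specially constructed hard problems. Neither kind of result excludes that ALBPS is much faster than (1.4) on some problems, and we know of no earlier result that does.

We exclude this in the following sense. For a fixed problem, let $N_{\rm P}$ and $N_{\rm A}$ count the iterations that ALBPS and (1.4) need to reduce their errors by a factor of $1000$, from the worst initial point in a given range of errors. The error of each method is the distance to the KKT set in the norm of its convergence proof. Theorem 4.1 states that

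$$N_{\rm P}\ \ge\ N_{\rm A}/C-m,\tag{1.5}$$

where $C$ depends only on $\gamma$. The bound persists if the relaxation factor is chosen anew in $(0,\gamma]$ at each iteration, with full knowledge of the problem. No smoothness, strong convexity or error bound is assumed.

The main point is that $C$ does not depend on $m$. The step size (1.3) ranges from order $1/m$ to order $1$, so a comparison based on its size alone loses a factor of $m$. Long steps occur only when the multiplier moves faster than the primal variable. We show that convexity limits how long this can last while the primal variable still makes progress. The convergence proof in [5] uses only the monotonicity of the subdifferentials, and (1.5) is false at that level of generality.

Our tools include Spingarn's partial inverse [12], the comparison of discrete schemes with continuous flows [9, 11], and approximate monotonicity in the sense of [1].

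Section 2 collects preliminaries, and Section 3 defines the two iteration counts. The lower bound is proved in Section 4. Section 5 contains the examples, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notation

After replacing $A_i,b,\lambda$ by $H^{1/2}A_i,H^{1/2}b,H^{-1/2}\lambda$, we may assume that $H=I$. We identify $x$ with the vector $w\in\mathcal R^{ml}$ whose blocks are $w_i=A_ix_i-b/m$. Let $F(w)=\sum_i\theta_i(x_i)$ if $w$ arises from some $x\in\mathcal X$, and $F(w)=+\infty$ otherwise. Then $F$ is closed, proper and convex. We denote its conjugate by $F^*$.

Let $Sw=\sum_iw_i$, so that $SS^T=mI$ and (1.1) becomes $\min\{F(w)\mid Sw=0\}$. The matrix $Q=I-S^TS/m$ is the orthogonal projection onto $\ker S$. Elements of $\mathcal Z=\ker S\times\mathcal R^l$ are written $z=(z_y,z_\lambda)$. Besides the Euclidean norm we use

$$\|z\|_m^2=m\|z_y\|^2+\|z_\lambda\|^2.$$

The KKT set is a product $\mathcal Z^*=Y^*\times\Lambda^*$ of closed convex sets. We abbreviate the Euclidean distance from $z$ to $\mathcal Z^*$ by $\operatorname{dist}(z)$.

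The letters $c,C,C_0,C_1,\dots$ denote positive constants that depend only on $\gamma$. The value of $C$ may change from line to line.

### 2.2. Reformulation by a partial inverse

The formulas

$$w=p_y+S^Tq_\lambda/m,\qquad g=q_y+S^Tp_\lambda$$

define a linear bijection between the pairs $(p,q)\in\mathcal Z^2$ and the pairs $(w,g)\in(\mathcal R^{ml})^2$. For two such pairs,

$$\langle w,g'\rangle=\langle p_y,q'_y\rangle+\langle q_\lambda,p'_\lambda\rangle.\tag{2.1}$$

We call $(p,q)$ a *graph point* if $g\in\partial F(w)$. By (2.1), graph points satisfy the monotonicity inequality $\langle p-p',q-q'\rangle\ge0$. Moreover, $(p,0)$ is a graph point exactly when $p\in\mathcal Z^*$.

For $z\in\mathcal Z$ and $\tau,\sigma>0$, there is a unique graph point with

$$p=z-(\tau q_y,\sigma q_\lambda).\tag{2.2}$$

Indeed, (2.2) is the optimality condition for minimizing the strongly convex function

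$$F(w)-\langle z_\lambda,Sw\rangle+\tfrac1{2\tau}\|Qw-z_y\|^2+\tfrac\sigma2\|Sw\|^2.$$

For $\tau=\sigma=1$ we write $p=Jz$. By monotonicity, $J$ and $I-J$ are firmly nonexpansive.

For a graph point, let $\Phi(p,q)=F(w)-\langle p_\lambda,q_\lambda\rangle-F_{\rm opt}$, where $F_{\rm opt}$ is the optimal value of (1.1). The inequality $F(w')\ge F(w)+\langle g,w'-w\rangle$ reads

$$\Phi(p',q')-\Phi(p,q)\ge\langle q_y,p'_y-p_y\rangle-\langle q'_\lambda,p'_\lambda-p_\lambda\rangle.\tag{2.3}$$

Taking a KKT point for either of the two pairs gives

$$-\|q_\lambda\|\operatorname{dist}(p_\lambda,\Lambda^*)\le\Phi(p,q)\le\|q_y\|\operatorname{dist}(p_y,Y^*).\tag{2.4}$$

### 2.3. An auxiliary flow

A *flow* is a solution of $\dot\zeta=J\zeta-\zeta$ on $[0,\infty)$. It exists for every initial point because $J$ is Lipschitz. Along a flow we write

$$\hat p=J\zeta,\qquad \hat q=\zeta-J\zeta,\qquad \Phi(t)=\Phi(\hat p(t),\hat q(t)).$$

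**Lemma 2.1.** *Along a flow, $\operatorname{dist}(\zeta)$ is nonincreasing and bounds both $\operatorname{dist}(\hat p)$ and $\|\hat q\|$. The speed $\|\hat q\|$ is nonincreasing, $\|\dot{\hat q}\|\le\|\hat q\|$ almost everywhere, and*

$$\|\hat q(0)\|^2\le e^2\int_0^1\|\hat q\|^2.\tag{2.5}$$

*For $s<t$,*

$$\int_s^t\|\dot{\hat q}\|^2\le\|\hat q(s)\|^2-\|\hat q(t)\|^2,\tag{2.6}$$

$$\int_s^t\|\hat q\|^2\le\Phi(t)-\Phi(s)+\|\hat q(s)\|^2+2\int_s^t\|\hat q_y\|^2.\tag{2.7}$$

*Proof.* The first assertion follows from $\langle\hat p-z^*,\hat q\rangle\ge0$ for $z^*\in\mathcal Z^*$. The functions $\hat p$ and $\hat q$ are locally Lipschitz, and firm nonexpansiveness gives

$$\|\dot{\hat q}\|^2\le\langle\dot{\hat q},\dot\zeta\rangle=-\langle\dot{\hat q},\hat q\rangle$$

almost everywhere. This proves the assertions on the speed and (2.6). It also gives $\|\hat q(t)\|\ge e^{-t}\|\hat q(0)\|$, and hence (2.5).

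Sum (2.3) over a partition of $[s,t]$ and let the mesh tend to zero. Since $\dot{\hat p}=-\hat q-\dot{\hat q}$, we obtain

$$\Phi(t)-\Phi(s)\ge\int_s^t\big(\|\hat q_\lambda\|^2-\|\hat q_y\|^2\big)+\tfrac12\Big[\|\hat q_\lambda\|^2-\|\hat q_y\|^2\Big]_s^t.$$

The last term is at least $-\|\hat q(s)\|^2$, which proves (2.7). □

## 3. The two methods

We now restate both methods in the notation of Section 2. Fix $\gamma\in(0,2)$.

**Algorithm 3.1** (ALBPS with free relaxation factors).

*Step 1.* Given $u^k=(w^k,\lambda^k)$, put $r^k=Sw^k$ and compute
$$\tilde w^k=\arg\min_w\big\{F(w)-\langle\lambda^k-r^k,Sw\rangle+\tfrac12\|w-w^k\|^2\big\}.$$

*Step 2.* Put $d^k=w^k-\tilde w^k$, $\tilde r^k=S\tilde w^k$ and
$$\varphi_k=\|d^k\|^2+\|r^k\|^2,\qquad\psi_k=(m+1)\|d^k\|^2+\|\tilde r^k\|^2.$$

*Step 3.* Choose $0<a_k\le\gamma\varphi_k/\psi_k$, and set $w^{k+1}=w^k-a_kd^k$ and $\lambda^{k+1}=\lambda^k-a_k\tilde r^k$.

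*Remark 3.1.* The method of [5] is the choice $a_k=\gamma\varphi_k/\psi_k$. If $\psi_k=0$, then $u^k$ is a KKT point and we put $a_k=1$. By [5, Lemma 3.2], $\varphi_k/\psi_k\ge1/(3m+1)$. Hence any finite sequence of iterations can be continued so that $\sum_ka_k=\infty$. We call such an infinite sequence a *run*.

Put $z^k=(Qw^k,\lambda^k)$. Step 1 says that $S^T(\lambda^k-r^k)+d^k\in\partial F(\tilde w^k)$. The corresponding graph point is

$$p^k=z^k-(Qd^k,\ r^k-Sd^k/m),\qquad q^k=(Qd^k,\ \tilde r^k).\tag{3.1}$$

Let $t_k=a_0+\dots+a_{k-1}$. We interpolate $u^k,w^k,z^k,r^k$ linearly between the times $t_k$, and put $\varphi(t)=\varphi_k$ on $[t_k,t_{k+1})$. On this interval, $\dot w=-d^k$, $\dot z=-q^k$ and $\dot r=-Sd^k$. We also need

$$\psi_k^\circ=\|q^k\|^2+(1+\tfrac1m)\|Sd^k\|^2=\|d^k\|^2+\|Sd^k\|^2+\|\tilde r^k\|^2\le\psi_k.$$

**Lemma 3.1.** *Every run satisfies $a_k\le4$ and $a_k^2\psi_k\le8\varphi_k$. If at most $K$ of the intervals $(t_k,t_{k+1})$ meet $[s,t]$, then*

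$$\Big(\int_s^t\|\dot w\|\Big)^2\le\frac{2K}m\int_s^t\varphi.\tag{3.2}$$

*Proof.* Since $r^k=\tilde r^k+Sd^k$, we have $\|r^k\|^2\le2\|\tilde r^k\|^2+2m\|d^k\|^2$. Thus $\varphi_k\le2\psi_k$ and $a_k\le4$. The second bound follows from $a_k\psi_k\le2\varphi_k$.

Let $a_k'\le a_k$ be the length of $[t_k,t_{k+1}]\cap[s,t]$. The left side of (3.2) is at most $K\sum_k(a'_k)^2\|d^k\|^2$, and $a_k'\|d^k\|^2\le2\varphi_k/m$. □

**Algorithm 3.2** (the ADM scheme (1.4)). Given $\omega^{j-1}=(y^{j-1},\mu^{j-1})\in\mathcal Z$, compute
$$w_{\rm A}^j=\arg\min_w\big\{F(w)-\langle\mu^{j-1},Sw\rangle+\tfrac m2\|w-y^{j-1}\|^2\big\},$$
and set $y^j=Qw_{\rm A}^j$ and $\mu^j=\mu^{j-1}-Sw_{\rm A}^j$.

This is (2.2) with $(\tau,\sigma)=(1/m,1)$. Hence $(\omega^j,q_{\rm A}^j)$ is a graph point, where

$$q_{\rm A}^j=\big(m(y^{j-1}-y^j),\ \mu^{j-1}-\mu^j\big).$$

We denote the corresponding subgradient by $g_{\rm A}^j\in\partial F(w_{\rm A}^j)$. For $z^*\in\mathcal Z^*$,

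$$\|\omega^{j-1}-z^*\|_m^2-\|\omega^j-z^*\|_m^2=\|\omega^{j-1}-\omega^j\|_m^2+2\langle\omega^j-z^*,q_{\rm A}^j\rangle.\tag{3.3}$$

The errors of the two methods are defined by

$$\mathcal E(u)^2=\operatorname{dist}(z)^2+(1+\tfrac1m)\|r\|^2,\qquad \mathcal D(\omega)=\min_{z^*\in\mathcal Z^*}\|\omega-z^*\|_m,$$

where $u=(w,\lambda)$, $z=(Qw,\lambda)$ and $r=Sw$. The first is the Lyapunov function of [5, Lemma 4.3], minimized over the KKT set. The second is nonincreasing along Algorithm 3.2 by (3.3).

**Definition 3.1.** Let $N_{\rm P}(R_1,R_2)$ be the least integer $N\ge1$ with the following property: from every $u^0\in\mathcal X\times\mathcal R^l$ with $R_1\le\mathcal E(u^0)\le R_2$, some run satisfies $\mathcal E(u^N)\le\mathcal E(u^0)/1000$. Let $N_{\rm A}(R)$ be the least integer $n\geq1$ such that $\mathcal D(\omega^n)\le R/1000$ whenever $\mathcal D(\omega^0)=R$. Either count is $\infty$ if no such integer exists.

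*Remark 3.2.* A lower bound on $N_{\rm P}$ asserts that there is an initial point from which every admissible sequence of step sizes is slow.

## 4. Proof of the lower bound

The proof has three parts.

1) Compare runs with flows (Lemmas 4.1 and 4.2).
2) Deduce two restrictions on fast runs. Their primal variable almost stops after a time of order $N/m$ (Lemma 4.3), and they rule out nearly stationary multipliers far from $\Lambda^*$ (Lemma 4.4).
3) Show that a slow ADM sequence violates one of these restrictions (Lemma 4.5 and Theorem 4.1).

In the first two lemmas, a run and a flow are given, and

$$W(t)=\|z(t)-\zeta(t)\|^2+(1+\tfrac1m)\|r(t)\|^2,\qquad v^2=W(0)+\|\hat q(0)\|^2.$$

**Lemma 4.1.** *The following assertions hold.*

(i) *For all $t\ge0$,*
$$W(t)+\int_0^t\varphi\le C\Big(v^2+\int_0^t\|\hat q\|^2\Big)\le Cv^2(1+t).$$

(ii) *If $\zeta(0)=z^0$, then $v^2\le C\big(\varphi_0+\int_0^1\varphi\big)$.*

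(iii) *We have $\mathcal E(u(t))\le\mathcal E(u^k)$ for $t\ge t_k$, and $(2-\gamma)\int_0^\infty\varphi\le\mathcal E(u^0)^2$.*

*Proof.* Let $t=t_k+\tau$ with $0<\tau<a_k$. From (3.1) and $\tilde r^k=r^k-Sd^k$,

$$\langle z-p^k,q^k\rangle+(1+\tfrac1m)\langle r,Sd^k\rangle=\varphi_k-\tau\psi_k^\circ.$$

Writing $z-\zeta=(p^k-\hat p)+(z-p^k)-\hat q$, we get

$$\tfrac12\dot W=-\varphi_k+\tau\psi_k^\circ-\langle p^k-\hat p,q^k-\hat q\rangle+\langle z-p^k+q^k,\hat q\rangle-\|\hat q\|^2.\tag{4.1}$$

We discard the third term by monotonicity. The quantity $\|q^k\|^2$ can be as large as $m\varphi_k$, so we split $q^k=(Qd^k,r^k)+(0,\dot r)$ and integrate the term containing $\dot r$ by parts. Lemma 3.1 gives

$$\|z-p^k\|\le(\sqrt2+\sqrt8)\sqrt{\varphi_k},\qquad\|(Qd^k,r^k)\|\le\sqrt{\varphi_k},\qquad\|r\|\le(1+\sqrt8)\sqrt{\varphi_k}.$$

Together with $\|\dot{\hat q}\|\le\|\hat q\|$, these bounds yield

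$$\frac{d}{dt}\Big(\tfrac12W-\langle\hat q_\lambda,r\rangle\Big)\le-\varphi_k+\tau\psi_k-\|\hat q\|^2+10\sqrt{\varphi_k}\,\|\hat q\|.$$

The integral of $\varphi_k-\tau\psi_k$ over any initial part $[0,\tau']$ of the step is at least $(1-\gamma/2)\tau'\varphi_k$. Therefore

$$\begin{aligned}\tfrac12W(t)+(1-\tfrac\gamma2)\int_0^t\varphi+\int_0^t\|\hat q\|^2\le{}&\tfrac12W(0)+\|\hat q(t)\|\|r(t)\|\\&+\|\hat q(0)\|\|r^0\|+10\int_0^t\sqrt\varphi\,\|\hat q\|.\end{aligned}\tag{4.2}$$

Since $\|r\|^2\le W$ and $\|\hat q\|\le v$, Young's inequality gives (i).

For (ii), take $t=1$ in (4.2) and use $\|\hat q(1)\|\|r(1)\|\le\frac12W(1)+\frac12\int_0^1\|\hat q\|^2$. With (2.5), this gives

$$\frac{\|\hat q(0)\|^2}{2e^2}\le\|r^0\|^2+\|\hat q(0)\|\Big(\|r^0\|+10\Big(\int_0^1\varphi\Big)^{1/2}\Big),$$

and (ii) follows.

For (iii), apply (4.2) to the run starting at $u^k$ and the constant flow at the KKT point nearest to $z^k$. □

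The next lemma combines the step size restriction (3.2) with the convexity inequality (2.7).

**Lemma 4.2.** *Let $0\le s<t$ and $t\ge1$, and suppose that at most $K$ indices satisfy $t_k<t$. Then*

$$\int_s^t\|\hat q\|^2\le\Phi(t)-\Phi(s)+Cv^2\sqrt{t(1+K/m)}+Cvt\big(\|\hat q(s)\|^2-\|\hat q(t)\|^2\big)^{1/2}.$$

*Proof.* Let $\xi=(\zeta-z)_y$. Lemma 4.1(i) gives $\|\xi\|\le Cv\sqrt t$ on $[0,t]$ and $\int_0^t\varphi\le Cv^2t$. Since $\hat q_y=-\dot z_y-\dot\xi$,

$$\int_s^t\|\hat q_y\|^2=-\int_s^t\langle\hat q_y,\dot z_y\rangle-\big[\langle\hat q_y,\xi\rangle\big]_s^t+\int_s^t\langle\dot{\hat q}_y,\xi\rangle.$$

By (3.2) and $\|\dot z_y\|\le\|\dot w\|$, the first term is at most $Cv^2\sqrt{tK/m}$. The second is at most $Cv^2\sqrt t$. By (2.6) and the Cauchy–Schwarz inequality, the third is at most $Cvt(\|\hat q(s)\|^2-\|\hat q(t)\|^2)^{1/2}$. Insert these bounds into (2.7). □

A run of $N$ iterations can last for a time of order $N$. We now show that its primal variable nearly stops much earlier.

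**Lemma 4.3.** *There is a constant $C_1$ such that every run with $\mathcal E(u^0)\le R$ satisfies*

$$\|w(t_N)-w(T)\|^2\le\frac{CR^2N}{mT}\qquad\text{whenever } N\geq1 \text{ and } C_1N/m\le T\le t_N.$$

*Proof.* Put $v_k^2=\|z^k-Jz^k\|^2+(1+\frac1m)\|r^k\|^2$. This is the quantity $v^2$ for the run starting at $u^k$ and the flow starting at $z^k$. By Lemmas 2.1 and 4.1(iii), $v_k\le R$.

*Step 1.* We claim that if $k<k'$, $\nu:=v_k>0$ and $v_j>\nu/2$ for $k\le j<k'$, then

$$D:=t_{k'}-t_k\le C_0\Big(\frac R\nu+\frac{k'-k}m\Big).\tag{4.3}$$

Shift indices so that $k=0$, and take the flow from $z^0$. Apply Lemma 4.1(ii) at each index $j<k'$ and sum with weights $a_j$. The steps that begin in a given interval of length $1$ have total length at most $5$. Hence, using also Lemma 4.1(i),

$$\frac{D\nu^2}4\le\sum_{j<k'}a_jv_j^2\le C\int_0^{D+1}\varphi\le C_2\Big(\nu^2+\int_0^{D+1}\|\hat q\|^2\Big)$$

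with $C_2\ge1$. Put $c=1/(16C_2)$. Since the speed is nonincreasing, the right side is at most

$$C_2\big((2+cD)\nu^2+D\|\hat q(cD)\|^2\big).$$

If $D\le2/c$, then (4.3) holds because $R/\nu\ge1$. Otherwise, these bounds imply $\|\hat q(cD)\|^2\ge2c\nu^2$.

Let $M$ be a positive integer. Among the $M$ intervals $[L/2,L]$ with $L=2^{-i}cD$ and $0\le i<M$, there is one on which $\|\hat q\|^2$ decreases by at most $\nu^2/M$. If $L\ge1$, we apply Lemma 4.2 on this interval. Since $|\Phi|\le\nu R$ by (2.4), we obtain

$$c\nu^2L\le2\nu R+C\nu^2\sqrt{L(1+k'/m)}+C\nu^2L/\sqrt M.$$

Fix $M$ so that the last term is at most $c\nu^2L/2$. Then $L\le C(R/\nu+1+k'/m)$, and this bound is trivial when $L<1$. As $D\le2^ML/c$, the claim follows.

*Step 2.* Let $k_0=0$. While $k_i<N$, put $\nu_i=v_{k_i}$, and let $k_{i+1}$ be the first index $j>k_i$ with $v_j\le\nu_i/2$ or $j=N$. If $\nu_i=0$ we stop, because the run has reached a KKT point and $\varphi$ vanishes from then on. Let $I_i=[t_{k_i},t_{k_{i+1}}]$ and $C_1=2C_0$.

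The numbers $\nu_i$ at least halve at each stage. Thus the intervals with $\nu_i>4C_0R/T$ come first, and by (4.3) their total length is at most $T/2+C_0N/m\le T$. On each remaining interval, Lemma 4.1(i) and (4.3) give

$$\int_{I_i}\varphi\le C\nu_i^2(1+|I_i|)\le C\big(\nu_iR+\nu_i^2N/m\big).$$

Summing the geometric series, we find $\int_T^{t_N}\varphi\le CR^2/T$. The assertion now follows from (3.2). □

The second restriction concerns graph points whose primal residual $q_y$ may be $\sqrt m$ times larger than the bound on their dual residual $q_\lambda$.

**Lemma 4.4.** *There is a constant $C_3$ with the following property. Let $\rho>0$, $N_{\rm P}(\rho/5,2\rho)\le N$ and $n\ge C_3(N+m)$. Then no graph point satisfies all of*

$$\frac\rho2\le\operatorname{dist}(p)\le\rho,\quad\operatorname{dist}(p_y,Y^*)\le\frac\rho{\sqrt m},\quad\|q\|\le\frac{15\sqrt m\,\rho}n,\quad\|q_\lambda\|\le\frac{15\rho}n.\tag{4.4}$$

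*Proof.* Suppose that $(p,q)$ satisfies (4.4). Put

$$\varepsilon=\frac{N+m}n,\qquad\nu=\frac{15\sqrt m\,\rho}n,\qquad T_0=1+\frac Nm,\qquad L=MT_0.$$

The constant $M\ge1$ is fixed below, and $\varepsilon$ is then taken sufficiently small. Consider the flow from $\zeta(0)=p+q$. It has $(\hat p(0),\hat q(0))=(p,q)$, so $h:=\|\hat q\|^2\le\nu^2$.

For $s\ge0$, let $u_s$ consist of the vector $w$ belonging to $(\hat p(s),\hat q(s))$ and the multiplier $\hat p_\lambda(s)$. Then $u_s\in\mathcal X\times\mathcal R^l$, and it has $z=\hat p(s)$ and $r=\hat q_\lambda(s)$. For a run from $u_s$ and the flow $\zeta(s+\cdot)$, we therefore have $v^2\le4h(s)$.

Note that $\nu L\le15M\varepsilon\rho$ and $\nu^2(N+m)\le225\varepsilon^2\rho^2$. By Lemma 4.1(i), for small $\varepsilon$ we thus have

$$\nu L\le\rho/20,\qquad\|z(t)-\zeta(s+t)\|\le\rho/20\quad(0\le t\le4N+L)\tag{4.5}$$

for every run from $u_s$.

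If $\operatorname{dist}(\zeta(s))\ge\rho/4$, then $\rho/5\le\mathcal E(u_s)\le2\rho$. In this case we select a run from $u_s$ with $\mathcal E(u^N)\le\rho/500$. This applies to $s=0$, since $\operatorname{dist}(\zeta(0))\ge\rho/2$. Let $t_N\le4N$ be the time of the $N$th iterate of the run selected for $s=0$. By (4.5), there is a first time $T\le t_N$ with $\operatorname{dist}(\zeta(T))=\rho/4$.

Let $0\le s\le T$. By (4.5), the run selected at $s$ has $\operatorname{dist}(z(L))\ge3\rho/20$. By Lemma 4.1(iii), it has started at most $N$ iterations before time $L$. Lemma 4.2 therefore gives

$$\int_s^{s+L}h\le\Phi(s+L)-\Phi(s)+\frac{CLh(s)}{\sqrt M}+CL\sqrt{h(s)}\,\sqrt{h(s)-h(s+L)}.$$

Fix $M$ large. By Young's inequality, the last two terms are then at most

$$\tfrac12Lh(s)+CL\big(h(s)-h(s+L)\big).$$

Also, $Lh(s)\le\int_s^{s+L}h+L(h(s)-h(s+L))$. Hence

$$\frac12\int_s^{s+L}h\le\Phi(s+L)-\Phi(s)+CL\big(h(s)-h(s+L)\big).$$

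Sum over $s=0,L,\dots,\lfloor T/L\rfloor L$. With $T'=(\lfloor T/L\rfloor+1)L$, the sum telescopes to

$$\Gamma:=\int_0^{T'}h\le2\big(\Phi(T')-\Phi(0)\big)+CL\nu^2.\tag{4.6}$$

By (2.4) and (4.4),

$$\Phi(0)\ge-15\rho^2/n,\qquad\Phi(T')\le\nu\big(\rho/\sqrt m+\|\hat p_y(T')-p_y\|\big).$$

To bound the last norm, use the run selected for $s=0$, which has $z(0)=p$. Lemma 4.1(i) and (3.2) give

$$\begin{aligned}\|\hat p_y(T')-p_y\|&\le\nu+\nu L+\|\zeta(T)-z(T)\|+\|w(T)-w(0)\|\\&\le2\nu L+C\sqrt{T_0(\nu^2+\Gamma)}.\end{aligned}$$

Thus (4.6) yields $\Gamma\le C(\rho^2/n+L\nu^2)+C\nu\sqrt{T_0\Gamma}$. Since $T_0\nu^2\le L\nu^2=225M\varepsilon\rho^2/n$, we conclude that $\Gamma\le C\rho^2/n$. Finally,

$$\rho^2/16\le\|\zeta(T)-\zeta(0)\|^2\le T\,\Gamma\le C\varepsilon\rho^2.$$

This is impossible for small $\varepsilon$. □

We turn to ADM. Given $(y^*,\lambda^*)\in\mathcal Z^*$, we may translate it to the origin and replace $F$ by

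$$F(y^*+\cdot)-F(y^*)-\langle S^T\lambda^*,\cdot\rangle.$$

Neither algorithm is affected. Afterwards, $F$ and $F^*$ are nonnegative and vanish at $0$. By (2.1) and (3.3),

$$\Delta_j:=\|\omega^{j-1}\|_m^2-\|\omega^j\|_m^2=\|\omega^{j-1}-\omega^j\|_m^2+2F(w_{\rm A}^j)+2F^*(g_{\rm A}^j).\tag{4.7}$$

**Lemma 4.5.** *Assume this normalization. Let $i\ge1$ and $n_1\ge\sqrt m$ be integers, and let $T=n_1/\sqrt m$. Every run from $u^0=(w_{\rm A}^i,\mu^i/\sqrt m)$ satisfies*

$$\|z_y(T)-y^{i+n_1}\|^2\le C\Big(\Delta_i+\frac1{\sqrt m}\sum_{j=i+1}^{i+n_1}\Delta_j\Big).$$

*Proof.* Put $\delta=1/\sqrt m$. The pair $(w_{\rm A}^j,\delta g_{\rm A}^j)$ corresponds to

$$\xi^j=(y^j,\delta\mu^j),\qquad\eta^j=(\xi^{j-1}-\xi^j)/\delta,$$

and $\|\eta^j\|^2\le\Delta_j$. It need not be a graph point. However, for $g\in\partial F(w)$, the Fenchel–Young inequality gives

$$\langle w-w_{\rm A}^j,\,g-\delta g_{\rm A}^j\rangle\ge-F(w_{\rm A}^j)-F^*(\delta g_{\rm A}^j)\ge-\Delta_j/2.$$

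Here we used $\langle w_{\rm A}^j,g_{\rm A}^j\rangle\ge0$ and $F^*(\delta g_{\rm A}^j)\le F^*(g_{\rm A}^j)$. Thus $\langle p-\xi^j,q-\eta^j\rangle\ge-\Delta_j/2$ for every graph point $(p,q)$.

Let $\xi(t)$ be piecewise linear with $\xi(\delta(j-i))=\xi^j$, and take the flow from $\xi^i$. On the piece ending at $\xi^j$, we have $\dot\xi=-\eta^j$ and $\xi-\xi^j=\tau\eta^j$ with $0\le\tau\le1$. Hence

$$\frac12\frac d{dt}\|\zeta-\xi\|^2\le\frac{\Delta_j}2-\langle\hat q-\tau\eta^j,\hat q-\eta^j\rangle\le\frac52\Delta_j-\frac12\|\hat q\|^2.$$

Integration gives

$$\|\zeta(T)-\xi^{i+n_1}\|^2+\int_0^T\|\hat q\|^2\le5\delta\sum_{j=i+1}^{i+n_1}\Delta_j.$$

The run has $z^0=\zeta(0)$ and $\|r^0\|^2=\|\mu^{i-1}-\mu^i\|^2\le\Delta_i$. Since $T\ge1$, the assertion follows from (2.5) and Lemma 4.1(i). □

We can now prove the lower bound.

**Theorem 4.1.** *For each $\gamma\in(0,2)$ there is a constant $C$ with the following property. For every $m\ge2$, every problem (1.1) with a KKT point and full column-rank matrices $A_i$, every symmetric positive definite $H$ and every $R>0$,*

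$$N_{\rm A}(R)\le C\Big(N_{\rm P}\big(10^{-6}R/\sqrt m,\ 2R\big)+m\Big).$$

*Proof.* Let $N$ be the value of $N_{\rm P}$ on the right, which we may assume to be finite. Put $n=\lceil(N+m)/\varepsilon\rceil$, where $\varepsilon>0$ is a small constant chosen below.

Suppose that some ADM sequence with initial error $R$ still has error greater than $R/1000$ after $1.4\cdot10^6\,n$ iterations. Divide these iterations into groups of $n$. Since $e^{-14}<10^{-6}$, the squared error is multiplied by at least $1-10^{-5}$ over one of the groups.

Renumber this group as $\omega^0,\dots,\omega^n$ and put $\rho=\mathcal D(\omega^0)\in(R/1000,R]$. Translate the KKT point nearest to $\omega^0$ to the origin. Then

$$(1-10^{-5})\rho^2\le\mathcal D(\omega^j)^2\le\|\omega^j\|_m^2\le\rho^2\quad(0\le j\le n),\qquad\sum_{j=1}^n\Delta_j\le10^{-5}\rho^2.\tag{4.8}$$

Because $\mathcal Z^*$ is a product, (4.8) implies

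$$\begin{aligned}m\operatorname{dist}(y^j,Y^*)^2&\ge m\|y^j\|^2-10^{-5}\rho^2,\\ \operatorname{dist}(\mu^j,\Lambda^*)^2&\ge\|\mu^j\|^2-10^{-5}\rho^2.\end{aligned}\tag{4.9}$$

We derive a contradiction in each of two cases.

*Case 1: $\frac mn\sum_{j=1}^n\|y^j\|^2\le10^{-4}\rho^2$.* Let $\bar\omega=(\bar y,\bar\mu)$ be the average of $\omega^1,\dots,\omega^n$. By (2.1) and the Fenchel–Young inequality,

$$m\langle y^i,y^{j-1}-y^j\rangle+\langle\mu^{i-1}-\mu^i,\mu^j\rangle=\langle w_{\rm A}^i,g_{\rm A}^j\rangle\le F(w_{\rm A}^i)+F^*(g_{\rm A}^j).$$

Sum over $1\le j\le i\le n$ and divide by $n$. With (4.7), this gives

$$\frac1n\sum_{j=1}^n\langle\mu^{j-1},\mu^j\rangle-\langle\mu^n,\bar\mu\rangle\le\frac mn\sum_{i=1}^n\|y^i\|^2-m\langle y^0,\bar y\rangle+\frac12\sum_{j=1}^n\Delta_j\le0.011\rho^2.$$

By (4.7) and (4.8), $\langle\mu^{j-1},\mu^j\rangle\ge\|\mu^j\|^2-0.004\rho^2$, and the average of $\|\mu^j\|^2$ is at least $0.999\rho^2$. Hence $\langle\mu^n,\bar\mu\rangle\ge0.98\rho^2$. Both vectors have norm at most $\rho$, so $\|\mu^n\|\ge0.98\rho$ and $\|\mu^n-\bar\mu\|\le0.2\rho$. By (4.9),

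$$\operatorname{dist}(\bar\mu,\Lambda^*)\ge0.77\rho.$$

Let $(p,q)$ be the graph point given by (2.2) with $z=\bar\omega$, $\sigma=n/100$ and $\tau=\sigma/m$. Monotonicity with respect to the origin gives $\|p\|_m\le\|\bar\omega\|_m\le\rho$. Averaging the inequalities $\langle p-\omega^j,q-q_{\rm A}^j\rangle\ge0$, we obtain

$$\frac{\|p-\bar\omega\|_m^2}\sigma\le\frac1n\sum_{j=1}^n\langle\omega^j-p,q_{\rm A}^j\rangle\le\frac{\|\omega^0-p\|_m^2}{2n}\le\frac{2\rho^2}n.$$

Thus $\|p-\bar\omega\|_m\le0.15\rho$. It follows that

$$\operatorname{dist}(p_\lambda,\Lambda^*)\ge\rho/2,\qquad\|q_y\|^2/m+\|q_\lambda\|^2\le(15\rho/n)^2.$$

So $(p,q)$ satisfies (4.4). Since $N_{\rm P}(\rho/5,2\rho)\le N$, this contradicts Lemma 4.4 when $\varepsilon\le1/C_3$.

*Case 2: $\frac mn\sum_{j=1}^n\|y^j\|^2>10^{-4}\rho^2$.* Let $M\ge\max\{1,C_1\}$ be a constant, and put

$$\rho'=\frac\rho{\sqrt m},\qquad n_1=\Big\lceil\frac{M(N+m)}{\sqrt m}\Big\rceil,\qquad T=\frac{n_1}{\sqrt m}.$$

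Then $M(1+N/m)\le T\le2M(1+N/m)$.

Since $m\|y^j\|^2\le\rho^2$, at least $5\cdot10^{-5}n$ indices $j\in[1,n]$ satisfy $m\|y^j\|^2\ge5\cdot10^{-5}\rho^2$. If $\varepsilon$ is small in terms of $M$, at least half of them exceed $n_1$. By (4.8), the sum of the quantities

$$\Delta_i+\frac1{n_1}\sum_{j=i+1}^{i+n_1}\Delta_j,\qquad1\le i\le n-n_1,$$

is at most $2\cdot10^{-5}\rho^2$. We can therefore choose $i\ge1$ so that this quantity is at most $\rho^2/n$ and $i+n_1$ is one of the above indices. By (4.9),

$$\operatorname{dist}(y^{i+n_1},Y^*)\ge0.006\rho'.$$

Let $u^0=(w_{\rm A}^i,\mu^i/\sqrt m)\in\mathcal X\times\mathcal R^l$. By Lemma 4.5, every run from $u^0$ satisfies

$$\|z_y(T)-y^{i+n_1}\|^2\le CT\rho^2/n\le CM\varepsilon\rho'^2.$$

For small $\varepsilon$, every such run thus has

$$\operatorname{dist}(z_y(T),Y^*)\ge0.005\rho'.\tag{4.10}$$

By Lemma 4.1(iii), $\mathcal E(u^0)\ge0.005\rho'$. Also, $\mathcal E(u^0)^2\le\rho'^2+2\Delta_i\le4\rho'^2$. Hence $u^0$ lies in the range that defines $N$, and some run from $u^0$ has $\mathcal E(u^N)\le0.002\rho'$.

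For this run, (4.10) and Lemma 4.1(iii) force $t_N>T$ and

$$\|w(t_N)-w(T)\|\ge0.003\rho'.$$

But Lemma 4.3 bounds the same norm by $C\rho'/\sqrt M$. Choosing first $M$ large and then $\varepsilon$ small gives a contradiction.

Both cases are impossible, so $N_{\rm A}(R)\le1.4\cdot10^6\,n\le C(N+m)$. □

The factor $\sqrt m$ in the range of errors reflects the different weights that $\mathcal E$ and $\mathcal D$ give to the primal variable. The additive term $m$ can be dropped when the solution is unique and all small errors are included.

**Corollary 4.1.** *Assume in addition that (1.1) has a unique solution and that $\mathcal X$ contains more than one point. Then, for every $R>0$,*

$$N_{\rm P}(0,R)\ge(2-\gamma)m/5\qquad\text{and}\qquad N_{\rm A}(R)\le C\,N_{\rm P}(0,2R).$$

*Proof.* Choose $\lambda^0\in\Lambda^*$, and let $w^0\in\operatorname{dom}F$ differ slightly from the solution $w^*$ in exactly one block. Then $\mathcal E(u^0)^2=2\|w^0-w^*\|^2$.

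If $\mathcal E(u^N)\le\mathcal E(u^0)/1000$, then $\|w^N-w^0\|\ge0.7\,\mathcal E(u^0)$. On the other hand, (3.2) and Lemma 4.1(iii) give

$$\|w^N-w^0\|^2\le\frac{2N}{(2-\gamma)m}\,\mathcal E(u^0)^2.$$

This proves the first inequality. The second then follows from Theorem 4.1. □

## 5. Examples and an application

In Sections 5.1–5.3 we take $H=I$ and $b=0$, and the origin is the only KKT point. The problems are linear, so the iteration counts do not depend on the scale of the error. We write $N_{\rm P}=N_{\rm P}(0,R)$ and $N_{\rm A}=N_{\rm A}(R)$. Integrating (4.1) with $\zeta\equiv0$ gives, for any step size,

$$\mathcal E(u^{k+1})^2=\mathcal E(u^k)^2-2a_k\varphi_k+a_k^2\psi_k^\circ-2a_k\langle p^k,q^k\rangle.\tag{5.1}$$

### 5.1. Sharpness and the role of the step size

Let $m$ be even and $\mathcal X_i=\mathcal R^2$, and let the constraints be

$$x_{2j-1}+x_{2j}=0,\qquad j=1,\dots,m/2.\tag{5.2}$$

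Take $\theta_i(x_i)=\frac\kappa2\|x_i\|^2$ with $0<\kappa\le1$.

Start ADM with $\mu^0=0$ and with $y^0$ equal to a nonzero feasible vector $w$. The multiplier stays zero, and each iteration multiplies $y$ by $m/(m+\kappa)$. Hence $N_{\rm A}\ge6m/\kappa$.

For ALBPS, the subproblems give

$$\kappa\tilde x_i^k=(\lambda^k-r^k)_j+x_i^k-\tilde x_i^k,\qquad j=\lceil i/2\rceil,$$

where the subscript $j$ refers to the $j$th constraint in (5.2). Also, $\langle p^k,q^k\rangle=\kappa\|\tilde x^k\|^2$. Therefore

$$\mathcal E(u^k)^2\le C\big(\varphi_k+\|\tilde x^k\|^2\big)\le\frac C\kappa\big(\varphi_k+\langle p^k,q^k\rangle\big).$$

By (5.1), any step with $a_k\le\gamma\varphi_k/\psi_k^\circ$ satisfies

$$\mathcal E(u^{k+1})^2\le(1-c\kappa a_k)\,\mathcal E(u^k)^2.$$

The step size of [5] is at least $\gamma/(3m+1)$, so $N_{\rm P}\le Cm/\kappa\le CN_{\rm A}$. Thus Theorem 4.1 is attained up to a constant, for every even $m$ and for iteration counts arbitrarily larger than $m$.

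Now take instead $a_k=\gamma\varphi_k/\psi_k^\circ$, which is the dynamic step size of [6]. For the constraints (5.2) we have $\|Sd^k\|^2\le2\|d^k\|^2$, so $\psi_k^\circ\le7\varphi_k$. Hence $C/\kappa$ iterations suffice, a gain of order $m$ over ADM. The theorem therefore depends on the estimate $\|Sd^k\|^2\le m\|d^k\|^2$ that is built into the denominator of (1.3).

### 5.2. The role of convexity

Keep the constraints (5.2), but replace each $\nabla\theta_i$ in the optimality conditions by the rotation $\Omega$ of $\mathcal R^2$ through a right angle. This operator is monotone but is not a gradient.

From the same kind of initial point, ADM multiplies $\|y\|^2$ by $1/(1+m^{-2})$ at each iteration. Hence $N_{\rm A}\ge13m^2$.

For ALBPS, we have $\Omega\tilde x_i^k=(\lambda^k-r^k)_j+x_i^k-\tilde x_i^k$. Subtracting the equations for $i=2j-1$ and $i=2j$ bounds the differences $\tilde x_{2j-1}^k-\tilde x_{2j}^k$ in terms of $d^k$. The sums $\tilde x_{2j-1}^k+\tilde x_{2j}^k$ are the components of $\tilde r^k$. Thus $\|\tilde x^k\|^2\le C\varphi_k$, and then $\mathcal E(u^k)^2\le C\varphi_k$.

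Since $\langle p^k,q^k\rangle=0$, identity (5.1) gives $N_{\rm P}\le Cm$ for the step size of [5]. So Theorem 4.1 fails by a factor of order $m$ for monotone operators.

### 5.3. Failure of the reverse inequality

Take $A_i=I$, $\mathcal X_i=\mathcal R^l$ and $\theta_i(x_i)=\frac m2\|x_i\|^2$. ADM gives $\omega^j=\omega^{j-1}/2$, so $N_{\rm A}\le10$. Corollary 4.1 gives $N_{\rm P}\ge(2-\gamma)m/5$. Hence $N_{\rm P}/N_{\rm A}$ is not bounded independently of $m$.

### 5.4. TV-$l^p$ image restoration

The model in [5, Section 5.3] has three blocks, whose subproblems are an FFT solve, a shrinkage and a projection. Scheme (1.4) with penalty $3H$ uses the same three operations. Suppose that the model has a KKT point and that the blur does not annihilate constant images, so that the first coefficient matrix has full column rank. Then Theorem 4.1 applies for every $H$, including one tuned for ALBPS. For the counts of Definition 3.1, the advantage of ALBPS over (1.4) is bounded independently of the image, its size, the blur and $p$.

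This does not conflict with the experiments in [5], which use other two-block reformulations and particular initial points. Our constant is far too large to rank the methods in such experiments.

## 6. Conclusions

We have proved a lower bound for the parallel splitting method of [5] on each convex problem with a KKT point and full column-rank coefficient matrices. Iterations are counted from the worst initial point, with each method's error measured in its own norm. Up to an additive term $m$, no choice of relaxation factors in $(0,\gamma]$ with $\gamma<2$ gains more than a constant factor over the two-block scheme (1.4). The constant is independent of the number of blocks, and we have not tried to make it small.

The bound is attained, and it requires both convexity and the particular step size (1.3). A variant that outperforms (1.4) by an unbounded factor, beyond the additive term, must leave this range of step sizes or change the iteration. The step size of [6] achieves such a gain on the example of Section 5.1.
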